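\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\amb}{\mathcal{D}}
\newcommand{\feas}{\mathcal{C}}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_{+}}
\newcommand{\pd}[1]{\mathbb{S}^{#1}_{++}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Wasserstein Distributionally Robust Kalman Filter Theorem, with a Corrected Initial Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the distributionally robust Kalman filter theorem of Jang, Hakobyan and Yang for Gaussian nominal distributions, with one necessary correction. The proof stretches the nominal distribution coordinate by coordinate. This one construction handles non-Gaussian distributions, mean shifts and the existence of a nonsingular worst-case noise covariance, without a minimax theorem or Lagrange duality. For all radii, we obtain the filter recursion, the least favorability of the Gaussian distributions, and minimax optimality at every stage after the initial one. At the initial stage, the original claim of minimax optimality is false in general, as an explicit example shows. We prove it when the product of the two radii is at most the product of the smallest nominal standard deviations, and for all radii when one of the two means is known. The same construction identifies exactly the instances in which the claimed saddle point is valid.
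\end{abstract}

\section{Introduction}

The Kalman filter minimizes the mean square estimation error in a linear system with known Gaussian noise. In applications, the noise distributions are estimated from data, and a filter tuned to them can perform poorly. Distributionally robust (DR) estimation responds by minimizing the largest error over an \emph{ambiguity set} around the nominal distributions.

Jang, Hakobyan and Yang~\cite{JHY} build an output-feedback control method on such an estimator. Their main theorem, \cite[Theorem~2]{JHY}, says that a Kalman filter with suitable worst-case covariances solves a Wasserstein DR state estimation (DRSE) problem at every stage. Its proof is an induction over time. The difficulty lies in the one-stage statement \cite[Lemma~1]{JHY}, which is adapted from~\cite{NSKM} without proof.

In this work, we prove the one-stage statement and the filter theorem from first principles. The core of the proof is a \emph{stretching lemma}. We diagonalize the quadratic loss, measure how far the adversary moves each coordinate, and stretch that coordinate of the nominal distribution by the same amount. The result is an admissible Gaussian distribution that does at least as much harm. A first-order argument and the Cauchy--Schwarz inequality then finish the one-stage problem.

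One clause of the original theorem cannot be proved, because it is false. At $t=0$, the adversary can shift the means of the state and the noise together, and the filter need not be minimax. We prove all the other clauses under the original assumptions. For the remaining clause, we prove explicit sufficient conditions, an exact criterion for the claimed saddle point, and a factor-two guarantee that holds for all radii. The control and out-of-sample results of~\cite{JHY} are not treated here.

\subsection{Related work}

Wasserstein DR Kalman filtering was introduced in~\cite{SNKM}, and estimation with separate balls for signal and noise was studied in~\cite{NSKM}. The usual proof bounds the game from above using affine estimators and the Gelbrich inequality~\cite{Gelbrich}, bounds it from below using Gaussian distributions, and shows that the two bounds agree. Versions of this argument appear in DR control~\cite{TIKK,Schobi,Nylof}. A related saddle point theorem for adapted Wasserstein balls is given in~\cite{AHK}.

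The obstruction caused by mean shifts is known. Although~\cite{NSKM} asserts an equilibrium for all radii, Ding et al.~\cite{Ding} show that the static problem may have no saddle point. They also give a necessary and sufficient condition for one to exist, and a sufficient condition for small radii. Theirs is the closest work to ours. Conditions~\eqref{eq:small} and~\eqref{eq:exact} below are counterparts of those conditions for a weighted loss, and we claim no priority for them. Our contribution is the proof. In control, Sch\"obi et al.~\cite{Schobi} give a similar counterexample, while~\cite{TIKK2} excludes the obstruction by an orthogonality assumption.

We borrow three ideas. The first-order step is the envelope argument of Danskin~\cite{Danskin}; see also~\cite{VP} and, for Wasserstein games, \cite{Schobi,Nylof}. Bounding the worst-case covariance below by the smallest nominal eigenvalue comes from~\cite{SNKM,NSKM}. Finally, for the square of a single linear form, the worst case is given by the $L^2$ triangle inequality, as in the square-root regularization formula of~\cite{BKM}. We apply that inequality along every eigenvector of the loss. Appendix~\ref{app:compare} compares the proofs in more detail.

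\section{Problem setup}

We study the system
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t=0,\dots,T-1,
\end{equation}
with state $x_t\in\R^{n_x}$, input $u_t\in\R^{n_u}$ and output $y_t\in\R^{n_y}$. The information at time $t$ is $I_t:=(y_0,\dots,y_t,u_0,\dots,u_{t-1})$, and $I_{-1}$ is empty.

\textbf{Notation.} We write $\psd{n}$ and $\pd{n}$ for the positive semidefinite and positive definite $n\times n$ matrices. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_\Theta^2:=z^\top\Theta z$. Gaussian distributions may be degenerate.

\subsection{DRSE problem}

Given a weight $\Theta_t\in\psd{n_x}$, the DRSE problem at stage $t$ is
\begin{equation}\label{eq:DRSE}
\inf_{\phi}\ \sup_{\PP\in\amb_t} J_t(\phi,\PP),\qquad
J_t(\phi,\PP):=\E_{(x,v)\sim\PP}\big[\|x-\phi(Cx+v)\|_{\Theta_t}^2\big].
\end{equation}
Here $\phi$ ranges over all measurable estimators, and $\amb_t$ consists of the products $\PP_x\times\PP_v$ with $\PP_x\in\amb_{x,t}$ and $\PP_v\in\amb_{v,t}$.

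\begin{definition}
A distribution $\PP^*\in\amb_t$ is \emph{least favorable} if it maximizes $\inf_\phi J_t(\phi,\cdot)$ over $\amb_t$. A pair $(\phi^*,\PP^*)$ with $\PP^*\in\amb_t$ is a \emph{saddle point} if
\[
J_t(\phi^*,\PP)\le J_t(\phi^*,\PP^*)\le J_t(\phi,\PP^*)\qquad\text{for all $\phi$ and all $\PP\in\amb_t$.}
\]
\end{definition}

The claim in~\cite{JHY} is that the conditional mean under a certain Gaussian distribution solves~\eqref{eq:DRSE}, with that distribution attaining the inner maximum. This is the saddle point property.

\subsection{Wasserstein ambiguity sets and Bures distance}

The squared Wasserstein distance $W_2^2$ between two distributions is the minimum of $\E\|z-\hat z\|^2$ over their couplings $(z,\hat z)$. As in~\cite{JHY}, the nominal distributions are Gaussian, but the balls around them also contain non-Gaussian distributions.

\begin{assumption}\label{ass}
The set $\amb_{v,t}$ is the closed $W_2$-ball of radius $\theta_v\ge0$ around $\N(\hat v_t,\hat\Sigma_{v,t})$, where $\hat\Sigma_{v,t}\in\pd{n_y}$. The set $\amb_{x,0}$ is the closed $W_2$-ball of radius $\theta_{x_0}\ge0$ around $\N(\hat x_0^-,\hat\Sigma_{x,0}^-)$, where $\hat\Sigma_{x,0}^-\in\psd{n_x}$. For $t\ge1$, the only element of $\amb_{x,t}$ is the prior distribution of $x_t$ given $I_{t-1}$.
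\end{assumption}

To recognize the constraints used in~\cite{JHY}, we need the classical formula~\cite{GS}
\begin{equation}\label{eq:bures}
W_2^2\big(\N(\mu,\Sigma),\N(\mu,\hat\Sigma)\big)=\mathsf{B}^2(\Sigma,\hat\Sigma):=\Tr\big[\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big],
\end{equation}
valid for all $\Sigma,\hat\Sigma\in\psd{n}$.\footnote{For completeness, realize a coupling as $(\mu+\Sigma^{1/2}\eta,\ \mu+\hat\Sigma^{1/2}\hat\eta)$ with $\eta$ and $\hat\eta$ standard Gaussian. Its cost is $\Tr[\Sigma+\hat\Sigma]-2\Tr[\Sigma^{1/2}\hat\Sigma^{1/2}U]$, where $U=\E[\hat\eta\eta^\top]$ ranges over the matrices of operator norm at most one. The maximum of the last trace is the sum of the singular values of $\Sigma^{1/2}\hat\Sigma^{1/2}$.} The function $\mathsf{B}^2(\cdot,\hat\Sigma)$ is continuous and convex, because $X\mapsto\Tr[X^{1/2}]$ is continuous and concave on $\psd{n}$.

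\section{Direct solution to the DRSE problem}

We first state the stretching lemma, then solve a single stage, and finally assemble the filter.

\subsection{Stretching the nominal distribution}

To a ball of radius $\theta$ with nominal covariance $\hat\Sigma$, we attach the numbers
\begin{equation}\label{eq:alpha}
\sigma:=\sqrt{\lambda_{\min}(\hat\Sigma)},\qquad \alpha:=\frac{\theta}{\theta+\sigma}\in[0,1],
\end{equation}
with $\alpha:=0$ when $\theta=0$.

\begin{lemma}[Stretching]\label{lem:stretch}
Let $D,\hat\Sigma\in\psd{n}$. Suppose a distribution with mean $\mu+a$ and covariance $\Sigma$ lies in the $W_2$-ball of radius $\theta$ around $\N(\mu,\hat\Sigma)$. Then the ball contains a Gaussian distribution $\N(\mu,\Sigma')$ such that
\[
\Sigma'\succeq\sigma^2I,\qquad \Delta:=\Tr[D(\Sigma'-\Sigma)]\ge0,\qquad a^\top Da\le\alpha\Delta.
\]
\end{lemma}

The proof is in Appendix~\ref{app:stretch}. The last inequality says that the adversary gains at least $1/\alpha$ times as much by stretching as by shifting the mean.

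\subsection{Solution to a single stage}

Drop the time index, and consider~\eqref{eq:DRSE} for balls of radii $\theta_x,\theta_v\ge0$ around $\N(\hat x,\hat\Sigma_x)$ and $\N(\hat v,\hat\Sigma_v)$. A stage $t\ge1$ with a Gaussian prior is the case $\theta_x=0$. Define $\sigma_x,\alpha_x$ and $\sigma_v,\alpha_v$ by~\eqref{eq:alpha}. For a pair $\Sigma=(\Sigma_x,\Sigma_v)\in\psd{n_x}\times\pd{n_y}$ and a gain $K$, put
\begin{gather*}
\PP_\Sigma:=\N(\hat x,\Sigma_x)\times\N(\hat v,\Sigma_v),\qquad
K_\Sigma:=\Sigma_xC^\top(C\Sigma_xC^\top+\Sigma_v)^{-1},\\
\phi_K(y):=\hat x+K(y-C\hat x-\hat v).
\end{gather*}
Both programs in \cite[Lemma~1]{JHY} are instances of
\begin{equation}\label{eq:program}
\begin{gathered}
\max_{\Sigma\in\feas}\ f(\Sigma):=\Tr[\Theta(\Sigma_x-K_\Sigma C\Sigma_x)],\\
\feas:=\big\{\Sigma\in\psd{n_x}\times\pd{n_y}\ \big|\ \mathsf{B}(\Sigma_x,\hat\Sigma_x)\le\theta_x,\ \mathsf{B}(\Sigma_v,\hat\Sigma_v)\le\theta_v\big\}.
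\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stage}
Suppose $\Theta,\hat\Sigma_x\in\psd{n_x}$ and $\hat\Sigma_v\in\pd{n_y}$. Then~\eqref{eq:program} is a convex program and has a maximizer. For any maximizer $\Sigma^*$, set $f^*:=f(\Sigma^*)$, $K^*:=K_{\Sigma^*}$, $\phi^*:=\phi_{K^*}$ and $\PP^*:=\PP_{\Sigma^*}$.
\begin{enumerate}
\item[(a)] The distribution $\PP^*$ is least favorable, and $J(\phi^*,\PP^*)=\min_\phi J(\phi,\PP^*)=f^*$.
\item[(b)] If $\PP\in\amb$ keeps at least one of the two nominal means, then $J(\phi^*,\PP)\le f^*$.
\item[(c)] Every $\PP\in\amb$ satisfies $J(\phi^*,\PP)\le\max\{1,\alpha_x+\alpha_v\}f^*$. In particular, $(\phi^*,\PP^*)$ is a saddle point if
\begin{equation}\label{eq:small}
\theta_x\theta_v\le\sigma_x\sigma_v.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:stage}.

\subsection{The DR Kalman filter}

Applying Lemma~\ref{lem:stage} at successive stages gives the corrected form of \cite[Theorem~2]{JHY}.

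\begin{theorem}[DR Kalman Filter]\label{thm}
Suppose Assumption~\ref{ass} holds. Let $u_t$ and $\bar w_t$ be measurable functions of $I_t$, and let $\Sigma_{w,t}\in\psd{n_x}$. Starting from $\bar x_0^-:=\hat x_0^-$, perform the following steps for $t=0,\dots,T-1$.

\textbf{(Covariance Selection)} Let $(\Sigma_{x,t}^-,\Sigma_{v,t}^*)$ be any maximizer of~\eqref{eq:program} for stage $t$, and let $K_t^*$ be its gain. For $t\ge1$, the matrix $\Sigma_{x,t}^-$ is fixed by the preceding prediction, so only $\Sigma_{v,t}^*$ is selected.

\textbf{(Measurement Update)}
\begin{equation}\label{eq:update}
\bar x_t=\phi_t^*(y_t):=\bar x_t^-+K_t^*(y_t-C\bar x_t^--\hat v_t),\qquad
\Sigma_{x,t}=\Sigma_{x,t}^--K_t^*C\Sigma_{x,t}^-.
\end{equation}

\textbf{(State Prediction)}
\begin{equation}\label{eq:predict}
\bar x_{t+1}^-=A\bar x_t+Bu_t+\bar w_t,\qquad
\Sigma_{x,t+1}^-=A\Sigma_{x,t}A^\top+\Sigma_{w,t}.
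\end{equation}
Let~\eqref{eq:system} be driven by the mutually independent vectors $x_0\sim\N(\hat x_0^-,\Sigma_{x,0}^-)$, $v_t\sim\N(\hat v_t,\Sigma_{v,t}^*)$ and $w_t-\bar w_t\sim\N(0,\Sigma_{w,t})$. Then the recursion is well defined, and the following hold.
\begin{enumerate}
\item[(i)] For every $t$, the distributions of $x_t$ given $I_{t-1}$ and given $I_t$ are $\N(\bar x_t^-,\Sigma_{x,t}^-)$ and $\N(\bar x_t,\Sigma_{x,t})$, respectively. Thus $\phi_t^*(y_t)$ is the conditional mean of the state.
\item[(ii)] For every $t$, the distribution $\PP_t^*:=\N(\bar x_t^-,\Sigma_{x,t}^-)\times\N(\hat v_t,\Sigma_{v,t}^*)$ is least favorable, and $\min_\phi J_t(\phi,\PP_t^*)=\Tr[\Theta_t\Sigma_{x,t}]$.
\item[(iii)] For every $t\ge1$, the pair $(\phi_t^*,\PP_t^*)$ is a saddle point of~\eqref{eq:DRSE}.
\item[(iv)] The pair $(\phi_0^*,\PP_0^*)$ is a saddle point if $\theta_{x_0}^2\theta_v^2\le\lambda_{\min}(\hat\Sigma_{x,0}^-)\,\lambda_{\min}(\hat\Sigma_{v,0})$. It is a saddle point for all radii if either $\amb_{x,0}$ or $\amb_{v,0}$ is restricted to distributions with the nominal mean.
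\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}.

\begin{remark}
In~\cite{JHY}, the quantities $u_t$, $\bar w_t$ and $\Sigma_{w,t}$ are the optimal input and the worst-case disturbance moments of a control problem, with $\Sigma_{w,t}$ computed offline. Theorem~\ref{thm} covers this choice and does not use its optimality.
\end{remark}

\section{Performance guarantees at the initial stage}

The value $f^*$ is a lower bound on the minimax value, and $\alpha_x+\alpha_v<2$. By Lemma~\ref{lem:stage}(c), the worst-case error of $\phi_0^*$ is therefore at most twice the optimum for all radii.

We can also decide exactly when the claimed saddle point is valid. This refinement is not needed for Theorem~\ref{thm}. A zero radius is covered by~\eqref{eq:small}, so let $\theta_x,\theta_v>0$. In the notation of Lemma~\ref{lem:stage}, set
\begin{equation}\label{eq:D}
D_x:=(I-K^*C)^\top\Theta(I-K^*C),\qquad D_v:=K^{*\top}\Theta K^*.
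\end{equation}
For $i\in\{x,v\}$, choose an orthonormal eigenbasis $(e_{ij})_j$ of $D_i$ with eigenvalues $d_{ij}$. Put $s_{ij}:=(e_{ij}^\top\hat\Sigma_ie_{ij})^{1/2}$ and
\[
h_i(r):=\max\Big\{\sum_jd_{ij}\big(s_{ij}+\sqrt{r_j}\big)^2\ \Big|\ r_j\ge0,\ \sum_jr_j\le r\Big\},\qquad r\ge0.
\]
Each summand is concave in $r_j$. Hence $h_i$ is concave and has a finite left derivative $\gamma_i$ at $\theta_i^2$.

\begin{proposition}\label{prop}
In the setting of Lemma~\ref{lem:stage}, suppose $\theta_x,\theta_v>0$. Then $(\phi^*,\PP^*)$ is a saddle point if and only if
\begin{equation}\label{eq:exact}
\|(I-K^*C)a-K^*b\|_\Theta^2\le\gamma_x\|a\|^2+\gamma_v\|b\|^2\qquad\text{for all }a\in\R^{n_x},\ b\in\R^{n_y}.
\end{equation}
If $n_x=n_y=1$, $C\ne0$ and $\Theta>0$, then~\eqref{eq:exact} is equivalent to~\eqref{eq:small}.
\end{proposition}

The proof is in Appendix~\ref{app:prop}. The scalar case shows that the threshold in Theorem~\ref{thm}(iv) is sharp.

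\section{Numerical example}

We now show that the unrestricted claim of~\cite{JHY} fails at $t=0$. Take $n_x=n_y=1$ and $C=\Theta_0=1$. Let both nominal distributions be $\N(0,1)$, and let $\theta_{x_0}=4$ and $\theta_v=9$. Program~\eqref{eq:program} maximizes $\Sigma_x\Sigma_v/(\Sigma_x+\Sigma_v)$ over $0\le\Sigma_x\le25$ and $0<\Sigma_v\le100$. Its unique maximizer is $(25,100)$, so $f^*=20$ and $\phi_0^*(y)=y/5$.

The distribution $\N(4,1)\times\N(-9,1)$ is admissible. Under it, the error $(4x-v)/5$ has mean $5$ and variance $17/25$. Thus
\[
\sup_{\PP\in\amb_0}J_0(\phi_0^*,\PP)\ \ge\ 25+\frac{17}{25}\ >\ (1+4)^2\ \ge\ \sup_{\PP\in\amb_0}J_0(0,\PP),
\]
where the last step is the triangle inequality in $L^2$. The filter has a larger worst-case error than the estimator that ignores the measurement, so it does not solve~\eqref{eq:DRSE}. The conclusion is the same for any weight $\Theta_0>0$.

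\section{Concluding remarks}

We derived the DR Kalman filter for Gaussian nominal distributions from a coordinatewise triangle inequality and a first-order optimality condition. The proof also explains why the initial stage is special. The adversary gains nothing by shifting one mean, because $\alpha\le1$. Two shifts can reinforce each other, but they can pay off only when $\alpha_x+\alpha_v>1$. We have not determined the minimax estimator when~\eqref{eq:exact} fails.

\appendix

\section{Comparison with other proofs}\label{app:compare}

The proof in~\cite{JHY} relies on~\cite{NSKM}, where Sections~2--4 reformulate a restricted primal problem and a restricted dual problem and then match their values. The most concise version of this strategy that we know is \cite[Sections~II-C and~III-A]{Schobi}, for a control problem with known means. It uses the Gelbrich inequality, Sion's minimax theorem, and Berge's theorem with a coercivity argument. It also imports from \cite[Proposition~A.4]{NSKM} the Lagrangian solution of a linear problem over a Bures ball, which supplies nonsingular worst-case covariances. For unknown means, \cite{Ding} passes to a finite-dimensional game and uses a saddle point theorem and convex duality.

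Here, Lemma~\ref{lem:stretch} replaces the Gelbrich relaxation, the Lagrangian solution and the separate analysis of the means. It suffices because we never solve the adversary's problem. We only improve a given distribution to a Gaussian one. The estimator is then read off from a maximizer of~\eqref{eq:program}, so we need neither an exchange of minimum and maximum nor a compactness argument for estimators.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stretch}}\label{app:stretch}

\begin{proof}
If $\theta=0$, take $\Sigma'=\hat\Sigma$. Otherwise, translate and rotate so that $\mu=0$ and $D=\diag(d_j)$. Let $(z,\hat z)$ be an optimal coupling of the given distribution and $\N(0,\hat\Sigma)$. Define $s_j,\tau_j,\rho_j\ge0$ by
\[
s_j^2:=\Var(\hat z_j),\qquad \tau_j^2:=\Var(z_j-\hat z_j),\qquad \rho_j^2:=\E(z_j-\hat z_j)^2=\tau_j^2+a_j^2.
\]
Then $s_j\ge\sigma$ and $\sum_j\rho_j^2\le\theta^2$. The triangle inequality for standard deviations gives
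\begin{equation}\label{eq:triangle}
\Sigma_{jj}\le(s_j+\tau_j)^2.
\end{equation}

Put $\xi_j:=\hat z_j/s_j$. If $s_j=0$, let $\xi_j$ be an independent standard Gaussian variable instead. Define
\[
z_j':=\hat z_j+\rho_j\xi_j=(s_j+\rho_j)\xi_j.
\]
The vector $z'$ is centered Gaussian and $\E\|z'-\hat z\|^2=\sum_j\rho_j^2\le\theta^2$, so its distribution $\N(0,\Sigma')$ lies in the ball. If $\sigma>0$, then $\Sigma'=L\hat\Sigma L\succeq\sigma^2L^2\succeq\sigma^2I$ with $L=\diag(1+\rho_j/s_j)$. If $\sigma=0$, the bound $\Sigma'\succeq\sigma^2I$ is trivial.

Finally, $a_j^2=(\rho_j+\tau_j)(\rho_j-\tau_j)\le2\theta(\rho_j-\tau_j)$, so~\eqref{eq:triangle} yields
\[
\Sigma_{jj}'-\Sigma_{jj}\ \ge\ (s_j+\rho_j)^2-(s_j+\tau_j)^2\ =\ a_j^2+2s_j(\rho_j-\tau_j)\ \ge\ \Big(1+\frac\sigma\theta\Big)a_j^2.
\]
Multiplying by $d_j\ge0$ and summing gives $\Delta\ge a^\top Da/\alpha\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

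\begin{proof}
The error of $\phi_K$ is $(I-KC)(x-\hat x)-K(v-\hat v)$. Hence, for a product distribution $\PP$ with means $(\hat x+a,\hat v+b)$ and covariance pair $\Sigma$,
\begin{equation}\label{eq:biasvar}
\begin{gathered}
J(\phi_K,\PP)=\ell(K,\Sigma)+\|(I-KC)a-Kb\|_\Theta^2,\\
\ell(K,\Sigma):=\Tr\big[\Theta(I-KC)\Sigma_x(I-KC)^\top+\Theta K\Sigma_vK^\top\big]\ge0.
\end{gathered}
\end{equation}
Now let $\Sigma\in\feas$. Under $\PP_\Sigma$, the error of $\phi_{K_\Sigma}$ is uncorrelated with $y=Cx+v$, and therefore independent of it. Thus
\begin{equation}\label{eq:cond}
x\mid y\ \sim\ \N\big(\phi_{K_\Sigma}(y),\ \Sigma_x-K_\Sigma C\Sigma_x\big).
\end{equation}
Since the conditional mean minimizes the weighted square error,
\begin{equation}\label{eq:bayes}
f(\Sigma)=\ell(K_\Sigma,\Sigma)=\min_\phi J(\phi,\PP_\Sigma)\le\ell(K,\Sigma)\qquad\text{for all }K.
\end{equation}
So $f$ is a minimum of linear functions on the convex set $\feas$, and~\eqref{eq:program} is a convex program.

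\emph{Step 1: First-order condition.} Let $\feas_0:=\{\Sigma\in\feas\mid\Sigma_v\succeq\sigma_v^2I\}$, and let $\feas'$ be either of the convex sets $\feas_0$ and $\feas$. Suppose $\Sigma^*$ maximizes $f$ over $\feas'$, with value $f^*$ and gain $K^*$. For $\Sigma'\in\feas'$ and $0<\varepsilon<1$, let $K_\varepsilon$ be the gain of $\Sigma_\varepsilon:=(1-\varepsilon)\Sigma^*+\varepsilon\Sigma'$. By~\eqref{eq:bayes},
\[
f^*\ge f(\Sigma_\varepsilon)=(1-\varepsilon)\ell(K_\varepsilon,\Sigma^*)+\varepsilon\ell(K_\varepsilon,\Sigma')\ge(1-\varepsilon)f^*+\varepsilon\ell(K_\varepsilon,\Sigma').
\]
Hence $\ell(K_\varepsilon,\Sigma')\le f^*$. As $\varepsilon\to0$, we have $K_\varepsilon\to K^*$ because $\Sigma_v^*\succ0$. Therefore $\ell(K^*,\Sigma')\le f^*$.

\emph{Step 2: Stretching.} Let $\PP\in\amb$ have mean shifts $(a,b)$ and covariance pair $\Sigma$. Apply Lemma~\ref{lem:stretch} to its two factors, with the matrices $D_x$ and $D_v$ of~\eqref{eq:D}. By~\eqref{eq:bures}, the stretched pair $\Sigma'$ belongs to $\feas_0$. We obtain $\Delta_x,\Delta_v\ge0$ with $a^\top D_xa\le\alpha_x\Delta_x$, $b^\top D_vb\le\alpha_v\Delta_v$ and, by Step~1,
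\begin{equation}\label{eq:key}
\ell(K^*,\Sigma)+\Delta_x+\Delta_v=\ell(K^*,\Sigma')\le f^*.
\end{equation}

\emph{Step 3: Existence.} The set $\feas_0$ contains the nominal pair. It is closed because $\sigma_v>0$, and bounded because $(\Tr\Sigma_i)^{1/2}\le(\Tr\hat\Sigma_i)^{1/2}+\theta_i$ for $i\in\{x,v\}$. So the continuous function $f$ has a maximizer $\Sigma^*$ on $\feas_0$. For any $\Sigma\in\feas$, applying~\eqref{eq:key} to $\PP_\Sigma\in\amb$ gives $f(\Sigma)\le\ell(K^*,\Sigma)\le f^*$. Thus $\Sigma^*$ solves~\eqref{eq:program}.

\emph{Step 4: Conclusion.} Let $\Sigma^*$ be any maximizer of~\eqref{eq:program}, let $\PP$ be as in Step~2, and put $m:=(I-K^*C)a-K^*b$. Under $\PP$, the estimator $\phi^*+m$ has error $\ell(K^*,\Sigma)\le f^*$. Together with~\eqref{eq:bayes}, this proves~(a).

By~\eqref{eq:biasvar}, $J(\phi^*,\PP)=\ell(K^*,\Sigma)+\|m\|_\Theta^2$. If $a=0$ or $b=0$, then $\|m\|_\Theta^2\le\Delta_x+\Delta_v$, and~\eqref{eq:key} gives~(b). In general, the triangle and Cauchy--Schwarz inequalities give
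\[
\|m\|_\Theta^2\le\big(\sqrt{\alpha_x\Delta_x}+\sqrt{\alpha_v\Delta_v}\big)^2\le(\alpha_x+\alpha_v)(\Delta_x+\Delta_v),
\]
and~\eqref{eq:key} gives the bound in~(c). Finally, $\alpha_x+\alpha_v\le1$ is equivalent to~\eqref{eq:small}: both hold if a radius is zero, and otherwise we clear denominators.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
Suppose that $x_t$ given $I_{t-1}$ has distribution $\N(\bar x_t^-,\Sigma_{x,t}^-)$. At $t=0$, this holds by construction, since Lemma~\ref{lem:stage} provides the initial maximizer. The same lemma provides $\Sigma_{v,t}^*$ at each later stage.

As $v_t$ is independent of $(x_t,I_{t-1})$, the pair $(x_t,v_t)$ has distribution $\PP_t^*$ given $I_{t-1}$. Past inputs are functions of $I_{t-1}$, so $I_t$ carries the same information as $(I_{t-1},y_t)$. By~\eqref{eq:cond}, the posterior is Gaussian with the moments in~\eqref{eq:update}. Next,
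\[
x_{t+1}=Ax_t+(Bu_t+\bar w_t)+(w_t-\bar w_t).
\]
The middle term is a function of $I_t$, and the last term is Gaussian and independent of $(x_t,I_t)$. Hence the next prior is Gaussian with the moments in~\eqref{eq:predict}. This proves~(i) by induction.

Each stage is therefore an instance of Lemma~\ref{lem:stage}, with $\theta_x=\theta_{x_0}$ at $t=0$ and $\theta_x=0$ afterwards. Part~(a) gives~(ii). Parts~(a) and~(b) give~(iii) and the second assertion of~(iv). Part~(c) gives the first assertion of~(iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
Consider one of the two balls, and use the notation of Appendix~\ref{app:stretch}. A distribution in the ball with mean shift $a$ has $\sum_j\tau_j^2\le\theta^2-\|a\|^2$. By~\eqref{eq:triangle}, it satisfies $\Tr[D\Sigma]\le h(\theta^2-\|a\|^2)$. For every $a$ with $\|a\|\le\theta$, this bound is attained by $z_j=a_j+(s_j+\sqrt{r_j})\xi_j$, where $(r_j)$ is a maximizer in the definition of $h(\theta^2-\|a\|^2)$. This vector is admissible because $\E\|z-\hat z\|^2=\|a\|^2+\sum_jr_j\le\theta^2$.

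Write $q(a,b)$ for the left-hand side of~\eqref{eq:exact}. By~\eqref{eq:biasvar}, the largest error of $\phi^*$ over admissible distributions with mean shifts $(a,b)$ is
\[
G(a,b):=q(a,b)+h_x(\theta_x^2-\|a\|^2)+h_v(\theta_v^2-\|b\|^2),\qquad\|a\|\le\theta_x,\ \|b\|\le\theta_v.
\]
By Lemma~\ref{lem:stage}(a) and~(b), $G(0,0)=f^*$, and $(\phi^*,\PP^*)$ is a saddle point exactly when $G\le G(0,0)$. Concavity of $h_x$ and $h_v$ gives
\[
G(a,b)-G(0,0)\le q(a,b)-\gamma_x\|a\|^2-\gamma_v\|b\|^2,
\]
so~\eqref{eq:exact} is sufficient. For arbitrary $(a,b)$, the right-hand side is the limit of $\varepsilon^{-2}[G(\varepsilon a,\varepsilon b)-G(0,0)]$ as $\varepsilon\to0$. So~\eqref{eq:exact} is also necessary.

In the scalar case, $\theta_x>0$ implies $f^*>0$, and hence $\Sigma_x^*>0$. Then $0<K^*C<1$, so $D_x,D_v>0$. Moreover, $h_i(r)=D_i(\sigma_i+\sqrt r)^2$ and $\gamma_i=D_i/\alpha_i$. After rescaling $a$ and $b$, condition~\eqref{eq:exact} reads
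\[
(p+p')^2\le p^2/\alpha_x+p'^2/\alpha_v\qquad\text{for all }p,p'\in\R.
\]
The choice $(p,p')=(\alpha_x,\alpha_v)$ gives $\alpha_x+\alpha_v\le1$, which is~\eqref{eq:small}. The converse is the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
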